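\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\Sb}{\mathcal{S}}

\title{A short stability proof for virtual decomposition control of
parallel--serial hydraulic manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Petrovi\'c and Mattila proved the stability of a virtual decomposition
controller for a series of hydraulically driven triangular linkages with
optional prismatic extensions. This paper gives a shorter, self-contained
proof for the same controller and the same accompanying functions. The force
formulas of the controller are the transpose of its velocity formulas, and one
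application of this fact to the errors replaces seven body-by-body
computations. Each structure is virtually stable if the model is exact, the
pins are frictionless and the piston friction is monotone, along solutions that
exist for all time and avoid stroke limits, pressure limits and flat linkages.
The tracking errors tend to zero if, in addition, the base has no velocity
error, the tip force error is bounded and supplies a bounded amount of virtual
energy, and the desired motion has bounded velocity and respects the strokes.
With piston-position feedback, the linkages must not be flat at the stroke ends
either. In free motion the convergence is then exponential.
\end{abstract}

\section{Introduction}

Accurate motion control of a heavy-duty hydraulic manipulator relies on a model
of both its linkages and its chamber pressures \cite{survey}. A typical boom
joint is a triangle, with two links as its fixed sides and a cylinder as its
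variable side. A stability proof that retains the masses of the cylinder and
piston must therefore deal with a closed kinematic loop.

One approach uses generalised coordinates. It starts from the kinetic energy of
the velocity error, introduced by Slotine and Li \cite{slotine}, whose
controller has a recursive implementation for open and closed chains
\cite{niemeyer}. Sirouspour and Salcudean \cite{sirouspour} included the
pressure dynamics by backstepping and obtained exponential tracking. This
approach works with the configuration-dependent mass and Coriolis matrices of
the whole mechanism, whose skew-symmetry relation has to be carried through the
loop constraints \cite{wensing}.

Virtual decomposition control (VDC) \cite{zhu} instead assigns an energy to each
rigid body and cancels the virtual power flows between neighbours. Petrovi\'c
and Mattila \cite{pm} gave a closed formula for the actuator force in a
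triangle, built a VDC law on it, and proved virtual stability and asymptotic
tracking. Their derivation solves for planar reactions inside the loop. Their
stability proof treats seven bodies in turn, using required reactions that the
controller never computes. It concludes with the general stability theorem of
\cite{zhu}, a chain of boundedness arguments and Tao's lemma \cite{tao}. Later
work retains the planar reactions \cite{paz} or the decomposition
\cite{orchestrated}. Exponential estimates for modular controllers of open
chains appear in \cite{humaloja,geometric}. A further VDC treatment of
triangular loops is \cite{zhang}; its full text was not available for
comparison.

Actuator forces can also be found without the reactions, by the principle of
virtual work. This is classical for closed chains \cite{luh}, has been applied
to cranes \cite{cibicik}, and underlies the recent dual recovery of actuator
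forces in \cite{dastranj}. Applying a power identity to differences of signals
is equally classical, as a use of Tellegen's theorem \cite{tellegen}.

\textit{The contribution of this paper is a short proof of the main theorem of
\cite{pm} (Theorem~5 in the arXiv version), obtained by applying these two
ideas to a whole structure at once.} The force formulas on which the theorem
depends (Theorems~3 and~4 there) are proved as well. The simplifications are as
follows.

\textbf{1)} For frictionless pins and a triangle that is not flat, the actuator
force is the sum of three scalar equations. No reaction is solved for, and none
is assumed to be planar.

\textbf{2)} For an exact model with monotone piston friction, operating inside
its stroke and pressure limits, virtual stability follows from one two-line
computation. It involves no internal power flow and no mass matrix of the
mechanism.

\textbf{3)} Under conditions on the base, the tip and the desired motion
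(Assumptions~\ref{as:ends} and~\ref{as:desired}), convergence follows from a
scalar differential inequality. No acceleration or actuator force has to be
bounded first, and no stability theorem is cited.

Section~\ref{sec:found} fixes the notation. Sections~\ref{sec:model}
and~\ref{sec:control} describe the model and the controller, both taken from
\cite{pm}. Section~\ref{sec:stab} states the stability theorem,
Section~\ref{sec:disc} compares its proof and hypotheses with the earlier ones,
and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Mathematical foundations}\label{sec:found}

\subsection{Twists, wrenches and rigid-body dynamics}

A twist $V$ (linear/angular velocity) and a wrench $F$ (force/moment) have
components ${}^AV,{}^AF\in\mathbb R^6$ in a frame $A$, with the linear part
first. If frame $B$ has orientation $R$ and origin $r$ in $A$, then
\[
{}^BV={}^AU_B^T\,{}^AV,\qquad {}^AF={}^AU_B\,{}^BF,\qquad
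{}^AU_B=\begin{pmatrix}R&0\\ \hat rR&R\end{pmatrix},
\]
where $\hat rv=r\times v$. The power $V\cdot F=({}^AV)^T\,{}^AF$ is thus the same
in every frame. As in \cite{featherstone}, relations at a single instant will be
written without choosing a frame. Let $X_A$ be the unit translation along the
$x$-axis of $A$ and $Z_A$ the unit rotation about its $z$-axis. Then $X_A\cdot F$
and $Z_A\cdot F$ are the force along and the moment about these axes.

A body is named after a frame fixed in it. In that frame, its twist $V_A$, with
angular part $\omega$, and its net wrench $F_A^*$ obey the Newton--Euler equation
\begin{equation}\label{eq:ne}
M_A\dot V_A+C_A(\omega)V_A+G_A=F_A^* .
\end{equation}
Here $G_A$ is the gravity term. For mass $m$, centre of mass $r$ and central
inertia $I_A$, the matrices are \cite{zhu}
\[
M_A=\begin{pmatrix}mI_3&-m\hat r\\ m\hat r&I_A-m\hat r^2\end{pmatrix},\qquad
C_A=\begin{pmatrix}m\hat\omega&-m\hat\omega\hat r\\
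m\hat r\hat\omega&\hat\omega I_A+I_A\hat\omega-m\hat r\hat\omega\hat r\end{pmatrix}.
\]
All that matters below is that $M_A$ is constant, symmetric and positive
definite, and that $C_A$ is skew-symmetric.

\subsection{Required quantities and virtual stability}

The controller assigns required values, marked by the subscript $r$, to
velocities and forces. The symbol $\Delta$ means required minus actual. Given a
required twist and a constant positive-definite gain $K_A$, the required net
wrench is
\begin{equation}\label{eq:ner}
F_{Ar}^*=M_A\dot V_{Ar}+C_A(\omega)V_{Ar}+G_A+K_A\Delta V_A .
\end{equation}
The virtual power flow through an interface $B$ that has twist $V_B$ and
transmits the wrench $F_B$ is $\Pw_B=\Delta V_B\cdot\Delta F_B$.

\begin{defn}\label{def:vs}
A subsystem with input interface $B$ and output interface $E$ is virtually
stable, with affiliated vector $\eta$, if it has an accompanying function $\nu$
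such that
\[
\nu\ge\tfrac12\eta^TP\eta,\qquad \dot\nu\le-\eta^TQ\eta+\Pw_B-\Pw_E
\]
for constant block-diagonal positive-definite matrices $P$ and $Q$.
\end{defn}

This implies virtual stability in the sense of \cite{zhu,pm}, where two
different affiliated vectors and an extra integral term are allowed.

\section{Kinematics and dynamics of one structure}\label{sec:model}

\subsection{Decomposition}

The manipulator is a series of structures $j=1,\dots,n$. The index $j$ is
omitted when only one is considered. A structure contains a triangle with three
parallel pins, called the cylinder pin, the link pin and the rod pin. Its four
bodies have their $z$-axes parallel to the pins:
\begin{itemize}
\item the base link $B_0$, with origin at the cylinder pin and $x$-axis towards
the link pin, at distance $L$;
\item the driven link $B_1$, with origin at the link pin and $x$-axis towards
the rod pin, at distance $L_1$;
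\item the cylinder $B_3$, with origin at the cylinder pin and $x$-axis towards
the rod pin, at distance $\ell=x_0+x$, where $x$ is the piston position and
$x_0>0$;
\item the piston and rod $B_4$, oriented like $B_3$, with origin on the cylinder
axis at distance $l_c$ behind the rod pin.
\end{itemize}
A frame $P_1$ at the rod pin also has this $z$-direction.

The driven link may carry a prismatic segment. This consists of a cylinder $P_2$
fixed to $B_1$, a piston $B_5$ with displacement $x_t$ along $X_{B_5}$, and a
mass $P_3$ fixed to $B_5$. Let $\Sb=\{B_0,B_1,B_3,B_4,P_2,B_5,P_3\}$. The input
interface $B$ is on $B_0$ and the output interface $E$ is on $P_3$. Without a
prismatic segment, $E$ is on $B_1$, and every term belonging to $P_2$, $B_5$,
$P_3$ or the subscript $t$ is deleted. The output of structure $j$ is the input
of structure $j+1$. The last output is the tip, the only place where the
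surroundings act apart from the base and gravity.

\subsection{Kinematic relations}

Let $q$, $q_1$ and $q_2$ be the angles from $B_0$ to $B_1$, from $B_0$ to $B_3$
and from $B_4$ to $B_1$.

\begin{assumption}\label{as:flat}
The triangle is never flat: $q,q_1,q_2\in(-\pi,0)$.
\end{assumption}

In complex notation the loop closes when $L+L_1e^{iq}=\ell e^{iq_1}$ and
$q=q_1+q_2$. Differentiation gives $iL_1e^{iq_2}\dot q=\dot x+i\ell\dot q_1$,
whose real and imaginary parts yield
\begin{equation}\label{eq:rates}
\dot q=\kappa\dot x,\quad \dot q_1=\kappa_1\dot x,\qquad
\kappa=-\frac1{L_1\sin q_2},\quad \kappa_1=-\frac{\cot q_2}{\ell}.
\end{equation}
Per unit piston speed, the twists of $B_1$, $B_3$ and $B_4$ relative to the base
link are therefore
\[
\xi_1=\kappa Z_{B_1},\qquad \xi_3=\kappa_1Z_{B_3},\qquad \xi_4=\xi_3+X_{B_4}.
\]
The driven link turns relative to the rod about the rod pin, so
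\begin{equation}\label{eq:loop}
\xi_1-\xi_4=(\kappa-\kappa_1)Z_{P_1}.
\end{equation}
All the twists are linear in $(V_B,\dot x,\dot x_t)$:
\begin{equation}\label{eq:kin}
\begin{gathered}
V_{B_0}=V_B,\qquad V_{B_k}=V_B+\dot x\,\xi_k\quad(k=1,3,4),\\
V_{P_2}=V_{B_1},\qquad V_{B_5}=V_{P_3}=V_E=V_{B_1}+\dot x_tX_{B_5}.
\end{gathered}
\end{equation}

\subsection{Dynamics relations}

The structure receives the wrench $F_B$ at its input and exerts $F_E$ at its
output. The actuator force $f_c$ is the axial component of the total wrench that
the cylinder $B_3$ exerts on its piston. The force $f_{ct}$ is defined likewise
for the prismatic segment.

\begin{assumption}\label{as:pins}
No pin transmits a moment about its own axis.
\end{assumption}

\begin{thm}\label{thm:force}
Put $F_{E_1}=F_{P_2}^*+F_{B_5}^*+F_{P_3}^*+F_E$. Under
Assumptions~\ref{as:flat} and~\ref{as:pins},
\begin{equation}\label{eq:force}
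\begin{aligned}
F_B&=\textstyle\sum_{A\in\Sb}F_A^*+F_E,\\
f_c&=\xi_1\cdot(F_{B_1}^*+F_{E_1})+\xi_3\cdot F_{B_3}^*+\xi_4\cdot F_{B_4}^*,\\
f_{ct}&=X_{B_5}\cdot(F_{B_5}^*+F_{P_3}^*+F_E).
\end{aligned}
\end{equation}
\end{thm}

These are the formulas of \cite{pm} with the frames suppressed. Indeed, let
$\mathbf x_f,\mathbf y_f,\mathbf z_\tau$ be the first, second and sixth unit
vectors of $\mathbb R^6$. The origin of $B_4$ lies at distance $\ell-l_c$ from
the cylinder pin, so the second line reads
\[
\begin{split}
f_c={}&\mathbf x_f^T\,{}^{B_4}F^*
-\frac{\mathbf z_\tau^T\bigl({}^{B_1}F^*+{}^{B_1}U_{E_1}\,{}^{E_1}F\bigr)}{L_1\sin q_2}\\
&-\frac{\cot q_2}{\ell}\Bigl(\mathbf z_\tau^T\,{}^{B_3}F^*
+\mathbf z_\tau^T\,{}^{B_4}F^*+(\ell-l_c)\,\mathbf y_f^T\,{}^{B_4}F^*\Bigr).
\end{split}
\]
The advantage of the form \eqref{eq:force} is that it is visibly the transpose
of \eqref{eq:kin}.

\begin{lem}\label{lem:power}
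Fix a configuration satisfying Assumption~\ref{as:flat}. Define twists by
\eqref{eq:kin} from arbitrary $V_B,\dot x,\dot x_t$, and define $F_B,f_c,f_{ct}$
by \eqref{eq:force} from arbitrary wrenches $F_A^*,F_E$. Then
\begin{equation}\label{eq:power}
\sum_{A\in\Sb}V_A\cdot F_A^*=V_B\cdot F_B-V_E\cdot F_E+\dot xf_c+\dot x_tf_{ct}.
\end{equation}
\end{lem}

Appendix~\ref{app:force} proves Theorem~\ref{thm:force} and
Lemma~\ref{lem:power}.

\subsection{Pressure and valve dynamics}

The following description applies to every actuator. In a prismatic segment all
its variables and gains carry the subscript $t$. An actuator has stroke $s$,
piston areas $A_a,A_b$ and chamber pressures $p_a,p_b$. The supply and return
pressures are $p_s$ and $p_r$, and $\beta$ is the bulk modulus. The pressure
force is
\[
f_p=A_ap_a-A_bp_b=f_c+\varphi(\dot x),
\]
where $\varphi$ is the piston friction.

\begin{assumption}\label{as:act}
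The function $\varphi$ is non-decreasing, and at all times $0<x<s$ and
$p_r<p_a,p_b<p_s$.
\end{assumption}

With chamber inflows $Q_a$ and $Q_b$, the continuity equations are
$A_ax\,\dot p_a=\beta(Q_a-A_a\dot x)$ and
$A_b(s-x)\dot p_b=\beta(Q_b+A_b\dot x)$. They give
\begin{equation}\label{eq:press}
\frac{\dot f_p}{\beta}=u_f-\Bigl(\frac{A_a}{x}+\frac{A_b}{s-x}\Bigr)\dot x,
\qquad u_f=\frac{Q_a}{x}-\frac{Q_b}{s-x}.
\end{equation}
The valve voltage $u$ enters through the orifice law, which states that
$u_f=g_+u$ for $u>0$ and $u_f=g_-u$ for $u\le0$, where
\[
g_+=\frac{c_{p1}\sqrt{p_s-p_a}}{x}+\frac{c_{n2}\sqrt{p_b-p_r}}{s-x},\qquad
g_-=\frac{c_{n1}\sqrt{p_a-p_r}}{x}+\frac{c_{p2}\sqrt{p_s-p_b}}{s-x}.
\]
The flow coefficients are positive, so $g_\pm>0$.

\section{Forming the control action}\label{sec:control}

Each segment feeds back one coordinate $y$. For a triangle this is $q$ or $x$,
and for a prismatic segment it is $x_t$. Given a desired trajectory $y_d$ and a
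gain $\lambda>0$, the required rate is
\begin{equation}\label{eq:yr}
\dot y_r=\dot y_d+\lambda(y_d-y).
\end{equation}
In a triangle the other required rate follows from $\dot q_r=\kappa\dot x_r$.

The required twists are computed from base to tip by \eqref{eq:kin}, and the
required net wrenches by \eqref{eq:ner}. Starting from a chosen required tip
wrench, $F_{Br}$, $f_{cr}$ and $f_{ctr}$ are then computed from tip to base by
\eqref{eq:force}. All these formulas are evaluated at the actual configuration.
Finally, each actuator uses $f_{pr}=f_{cr}+\varphi(\dot x_r)$ and
\begin{equation}\label{eq:ufr}
u_{fr}=\frac{\dot f_{pr}}{\beta}+\Bigl(\frac{A_a}{x}+\frac{A_b}{s-x}\Bigr)\dot x
+k_x\Delta\dot x+k_f\Delta f_p ,
\end{equation}
with gains $k_x,k_f>0$. The voltage is $u=u_{fr}/g_+$ if $u_{fr}>0$ and
$u=u_{fr}/g_-$ otherwise. This makes $u_f=u_{fr}$.

\section{Stability analysis}\label{sec:stab}

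A solution of the closed loop is understood to be defined for all $t\ge0$. The
signals that the model and the controller differentiate are locally absolutely
continuous, and relations involving derivatives hold almost everywhere.

The accompanying function of \cite{pm} for structure $j$, and the corresponding
dissipation, are
\begin{align*}
\nu_j&=\frac12\sum_{A\in\Sb}\Delta V_A^TM_A\Delta V_A
+\frac{(\Delta f_p)^2}{2\beta k_x}+\frac{(\Delta f_{pt})^2}{2\beta k_{xt}},\\
D_j&=\sum_{A\in\Sb}\Delta V_A^TK_A\Delta V_A
+\frac{k_f}{k_x}(\Delta f_p)^2+\frac{k_{ft}}{k_{xt}}(\Delta f_{pt})^2 .
\end{align*}
Both are constant positive-definite quadratic forms in the vector $\eta_j$ that
collects the errors $\Delta V_A$, each in its own frame, and
$\Delta f_p,\Delta f_{pt}$.

Two further assumptions are needed only for convergence.

\begin{assumption}\label{as:ends}
At the base of the manipulator $\Delta V_B=0$. The tip wrench error is bounded
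in the tip frame, and there is a constant $\gamma$ such that
$\int_0^t\Pw_{\rm tip}\,d\tau\ge-\gamma$ for all $t$.
\end{assumption}

This holds for a fixed base when the tip moves freely or its load is compensated
exactly, since the tip wrench error is then zero.

\begin{assumption}\label{as:desired}
The desired motion stays within the strokes, on the branch $q_d\in[-\pi,0]$, and
each $\dot y_d$ is bounded. A triangle that feeds back $x$ is not flat at either
end of its stroke: $|L-L_1|<x_0$ and $x_0+s<L+L_1$.
\end{assumption}

\begin{thm}\label{thm:main}
Consider a solution of the closed loop that satisfies
Assumptions~\ref{as:flat}--\ref{as:act}.

\textup{(a)} Every structure satisfies
\begin{equation}\label{eq:vs}
\dot\nu_j\le-D_j+\Pw_B-\Pw_E ,
\end{equation}
and is therefore virtually stable with affiliated vector $\eta_j$.

\textup{(b)} If Assumptions~\ref{as:ends} and~\ref{as:desired} also hold, then
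for every structure $\eta_j\in L_2\cap L_\infty$, $\eta_j\to0$, and
\[
q_d-q,\quad \dot q_d-\dot q,\quad x_d-x,\quad \dot x_d-\dot x,\quad
x_{td}-x_t,\quad \dot x_{td}-\dot x_t\ \longrightarrow\ 0 .
\]
If moreover $\Pw_{\rm tip}\ge0$, as in free motion, all these errors decay
exponentially.
\end{thm}

Appendix~\ref{app:main} contains the proof.

\section{Discussion}\label{sec:disc}

The proof uses the closed loop of the triangle only to show that the force at
the rod pin does no work. After that, the reactions play no part. The
body-by-body argument reintroduces them, together with required counterparts,
and then cancels them one interface at a time. Lemma~\ref{lem:power} makes this
unnecessary, because it holds for arbitrary inputs and so applies directly to
the errors.

An argument in generalised coordinates would also avoid the reactions. It would
still need Theorem~\ref{thm:force} to identify the controller. It would also
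need the reduced mass and Coriolis matrices, their skew-symmetry relation and
uniform bounds on the mass matrix, and it would give an inequality for the whole
manipulator rather than \eqref{eq:vs}. Here all the quadratic forms are
constant. Comparing them to obtain an exponential rate is a standard step, also
used in \cite{humaloja,geometric}.

Assumption~\ref{as:ends} is not listed in the theorem of \cite{pm}, but the proof
there relies on it. The general theorem of \cite{zhu} cancels each power flow
against that of a neighbour, so the tip flow must either vanish or enter a
virtually stable environment. Both cases give the integral condition. Bounded
tip wrenches are implicit in the boundedness argument of \cite{pm}. Some
condition at the tip is unavoidable. Suppose that a constant load acts on some
actuator and is omitted from the required wrench. At rest in the desired pose,
\eqref{eq:force} then gives $\Delta f_p\neq0$ for that actuator, whereas an
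equilibrium of \eqref{eq:err} below requires $\Delta f_p=0$.

The bound on $\dot y_d$ in Assumption~\ref{as:desired} corresponds to the bound
on the required velocities assumed in \cite{pm}. The bound on the required
accelerations assumed there is not needed. The condition at the stroke ends
concerns only piston feedback in a triangle, a case that the convergence
argument of \cite{pm} does not treat.

As in \cite{pm}, the model is exact and the voltage is not saturated. Existence
of the solution and the stroke and pressure limits are assumed, not proved.

\section{Conclusions}\label{sec:concl}

The force formulas of \cite{pm} are the transpose of the velocity formulas.
Under Assumptions~\ref{as:flat}--\ref{as:act}, this gives the virtual stability
of a whole structure in one computation. Under Assumptions~\ref{as:ends}
and~\ref{as:desired} as well, a scalar inequality gives asymptotic tracking,
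which is exponential in free motion.

\appendix

\section{Proof of Theorem~\ref{thm:force} and Lemma~\ref{lem:power}}
\label{app:force}

\begin{proof}[Proof of Theorem~\ref{thm:force}]
The net wrenches of a group of bodies add up to the wrenches applied to the
group by its neighbours. The whole structure gives the formula for $F_B$, and
the group $\{B_5,P_3\}$ gives that for $f_{ct}$. The group $\{P_2,B_5,P_3\}$
shows that the driven link passes on the wrench $F_{E_1}$.

Let $F_P$ be the wrench that the rod exerts on the driven link. The groups
$\{B_1\}$, $\{B_3,B_4\}$ and $\{B_4\}$ determine the wrenches at the link pin, at
the cylinder pin and between cylinder and piston. Since $\xi_1$ and $\xi_3$ are
rotations about these two pins, Assumption~\ref{as:pins} and the definition of
$f_c$ give
\[
0=\xi_1\cdot(F_{B_1}^*+F_{E_1}-F_P),\qquad
0=\xi_3\cdot(F_{B_3}^*+F_{B_4}^*+F_P),\qquad
f_c=X_{B_4}\cdot(F_{B_4}^*+F_P).
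\]
The sum of these equations is the formula for $f_c$ with the extra term
$(\xi_4-\xi_1)\cdot F_P$. By \eqref{eq:loop}, this term is a multiple of the
moment $Z_{P_1}\cdot F_P$ at the rod pin, which is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Substitute \eqref{eq:kin} into $\sum_AV_A\cdot F_A^*+V_E\cdot F_E$. The
coefficients of $V_B$, $\dot x$ and $\dot x_t$ are the three right-hand sides of
\eqref{eq:force}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of \textup{(a)}]
Subtracting \eqref{eq:ne} from \eqref{eq:ner}, and inserting \eqref{eq:ufr} in
\eqref{eq:press}, gives for every body and every actuator
\begin{equation}\label{eq:err}
M_A\Delta\dot V_A+(C_A+K_A)\Delta V_A=\Delta F_A^*,\qquad
\Delta\dot f_p/\beta=-k_x\Delta\dot x-k_f\Delta f_p .
\end{equation}
The linear relations \eqref{eq:kin} and \eqref{eq:force} hold for the required
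quantities by construction, and for the actual ones by Section~\ref{sec:model}.
Hence they hold for the errors, and so does \eqref{eq:power}. Using
\eqref{eq:err} and the skew-symmetry of $C_A$, and then \eqref{eq:power},
\begin{align*}
\dot\nu_j+D_j
&=\sum_{A\in\Sb}\Delta V_A\cdot\Delta F_A^*
-\Delta\dot x\,\Delta f_p-\Delta\dot x_t\,\Delta f_{pt}\\
&=\Pw_B-\Pw_E-\Delta\dot x\,(\Delta f_p-\Delta f_c)
-\Delta\dot x_t\,(\Delta f_{pt}-\Delta f_{ct}).
\end{align*}
For each actuator,
$\Delta\dot x\,(\Delta f_p-\Delta f_c)
=(\dot x_r-\dot x)(\varphi(\dot x_r)-\varphi(\dot x))\ge0$. This proves
\eqref{eq:vs}.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
Let $\nu=\sum_j\nu_j$ and choose $c>0$ with $D_j\ge c\nu_j$ for all $j$. In the
sum of the inequalities \eqref{eq:vs}, the flows between structures cancel and
the flow at the base is zero. Thus
\begin{equation}\label{eq:scalar}
\dot\nu\le-c\nu-\Pw_{\rm tip}.
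\end{equation}
If $\Pw_{\rm tip}\ge0$, then $\nu(t)\le e^{-ct}\nu(0)$. In general, integration
gives $\nu(t)+c\int_0^t\nu\le\nu(0)+\gamma$, so $\eta_j\in L_2\cap L_\infty$. The
tip is fixed to one of the bodies, so its twist error is bounded, and hence so
is $\Pw_{\rm tip}$. By \eqref{eq:scalar}, $\dot\nu\le N$ for some constant $N>0$.
For $0<\delta\le t$ it follows that
\[
\nu(t)\le\frac1\delta\int_{t-\delta}^t\nu\,d\tau+N\delta .
\]
The integral tends to zero as $t\to\infty$ and $\delta$ is arbitrary, so
$\nu\to0$.

By \eqref{eq:kin},
\[
\Delta\dot q\,Z_{B_1}=\Delta V_{B_1}-\Delta V_{B_0},\quad
\Delta\dot x\,X_{B_4}=\Delta V_{B_4}-\Delta V_{B_3},\quad
\Delta\dot x_t\,X_{B_5}=\Delta V_{B_5}-\Delta V_{P_2}.
\]
The changes of frame within a structure are bounded because the strokes are.
Hence $\Delta\dot y=O(\sqrt\nu)$ for each fed-back coordinate $y$. By
\eqref{eq:yr}, its error $\varepsilon=y_d-y$ solves
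$\dot\varepsilon+\lambda\varepsilon=\Delta\dot y$. Variation of constants gives
$\varepsilon\to0$, and then $\dot\varepsilon\to0$. Both decay exponentially if
$\nu$ does.

It remains to treat the other coordinate $h(y)$ of each triangle, where
\[
h(q)=|L+L_1e^{iq}|-x_0\qquad\text{or}\qquad
h(x)=-\arccos\frac{(x_0+x)^2-L^2-L_1^2}{2LL_1}.
\]
The function $h$ is smooth on the compact interval of values of $y$ allowed by
the stroke. In the first case this is because $\ell\ge x_0>0$, and in the second
it follows from Assumption~\ref{as:desired}. Since $\dot y_d$ is bounded, both
$h(y_d)-h(y)$ and its derivative
$\bigl(h'(y_d)-h'(y)\bigr)\dot y_d+h'(y)\dot\varepsilon$ are
$O(|\varepsilon|+|\dot\varepsilon|)$.
\end{proof}

\end{document}
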